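# Critical Weight Strengths for Approximate Lifted Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger showed that, unless NETIME = ETIME, approximate inference from weighted first-order formulas is not polynomial in the domain size $n$ and the length of the weights. His result covers formulas without quantifiers, function symbols or equality, where the proof uses hard constraints and exponentially large weights. We determine how far the weights can be weakened. The *strength* of a knowledge base is the sum of the absolute log-weights of its ground instances. Let $\kappa=2$ if neither quantifiers nor function symbols are allowed, $\kappa=1$ if exactly one of the two is allowed, and $\kappa=0$ if both are. We show that probabilities of ground atoms can be approximated in polynomial time at strength $O(n^\kappa/\log n)$. Unless NETIME = ETIME, this is impossible at strength $n^{\kappa+\delta}$ for every $\delta>0$, with or without equality. The lower bounds use six fixed formulas with three free variables, and weights that depend on $n$ and tend to 1. For function-free formulas with quantifiers we locate the threshold up to a constant factor: we give a single formula for which approximate inference is polynomial at all fixed weights near 1 and, under the same assumption, at no large fixed weight.

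## 1 Introduction

Probabilistic logic models such as Markov logic networks (Richardson and Domingos 2006) use one list of weighted formulas to describe distributions over domains of every size. Lifted inference tries to exploit this uniformity. Following Van den Broeck (2011), it is considered successful when its running time is polynomial in the domain size $n$. This goal is attainable for function-free formulas with two variables (Van den Broeck 2011; Van den Broeck et al. 2014).

In general it is not attainable. Building on (Jaeger 2000), Jaeger (2015) proved conditional lower bounds for approximate inference in relational first-order logic, in its quantifier-free fragment, and in the quantifier-free fragment without equality. All three proofs use hard constraints, and the last two also use a weight that is exponential in a polynomial of $n$. He discusses at length whether this dependence on large weights limits the significance of the bounds. Beame et al. (2015) later proved that model counting is #P$_1$-complete for a three-variable sentence. Their results concern exact computation, and they remove quantifiers by means of negative weights. Bannister et al. (2014) proved inapproximability for exponential random graph models, but allow a separate weight for each edge.

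Much recent work, in contrast, concerns weights that become weaker as the domain grows. Log-weights are divided by powers of $n$ in rescaled Markov logic networks (Mittal et al. 2019; Tousinejad and Koponen 2026). The same is done in dense exponential random graph models (Chatterjee and Diaconis 2013), where weak enough interactions permit fast sampling (Bhamidi et al. 2011). The lower bounds above do not say at what scale approximate inference becomes hard.

In this paper we determine that scale. We measure a knowledge base by its *strength*, the sum of the absolute log-weights of its ground instances. Each fragment then has a critical exponent $\kappa$:

| | no function symbols | function symbols |
|---|---|---|
| **no quantifiers** | 0-RFOL: $\kappa=2$ | 0-FOL: $\kappa=1$ |
| **quantifiers** | RFOL: $\kappa=1$ | FOL: $\kappa=0$ |

Approximate inference for ground atoms is polynomial at strength $O(n^\kappa/\log n)$. Unless NETIME = ETIME, it is not polynomial at strength $n^{\kappa+\delta}$ for any $\delta>0$. Under an exponential-time version of this assumption, the gap between the two bounds is polylogarithmic. Fragments that are equally hard in (Jaeger 2015) are thus separated: quantifiers and function symbols each lower the exponent by one, and equality does not change it. For RFOL we also obtain, again assuming NETIME ≠ ETIME, a transition from tractable to intractable inference in the fixed weight of one formula.

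Section 2 defines strength. Section 3 gives a version of the spectrum problem that tolerates errors. Section 4 contains the lower and upper bounds, and Section 5 discusses some consequences. Three longer proofs are in the appendix.

## 2 Weighted Feature Models and Their Strength

We use the framework of (Jaeger 2015), restricted to positive weights. A knowledge base $KB$ is a finite list of weighted formulas $\phi_i:w_i$, where $\phi_i$ has $k_i$ free variables and $w_i>0$ is rational. For an interpretation $I$ over $D_n=\{1,\dots,n\}$, let $\#(i,I)$ count the tuples in $D_n^{k_i}$ that satisfy $\phi_i$. Put

$$W(I)=\prod_i w_i^{\#(i,I)},\qquad P_{KB,n}(I)=W(I)\Big/\sum_{I'}W(I').$$

We write $\mu$ for the uniform distribution on interpretations, and $l(\mathbf w)$ for the total bit length of the weights. A formula can be given *dummy* free variables by conjoining a tautology.

**Definition.** The *strength* of $KB$ at domain size $n$ is

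$$s=\sum_i n^{k_i}\,|\ln w_i|.$$

Every interpretation satisfies $e^{-s}\le W(I)\le e^{s}$. Thus $s$ controls the logarithm of the *tilt*, the largest ratio between the weights of two models (Chakraborty et al. 2014; see van Bremen and Kuželka 2020 for the first-order setting). A fixed weight $w\neq1$ on a formula with $k$ free variables has strength $\Theta(n^k)$. Dense exponential random graph models have strength $\Theta(n^2)$, and a hard constraint corresponds to infinite strength.

Unlike $l(\mathbf w)$, strength is insensitive to dummy variables. Weight $2^n$ on a formula defines the same model as weight $2$ on that formula with one more dummy variable, and the two versions have the same strength.

FOL denotes first-order logic, and RFOL its fragment without function and constant symbols. Their quantifier-free fragments are 0-FOL and 0-RFOL. A superscript $\neq$ means that equality is excluded. We assign exponents $\kappa$ to these eight fragments by the table above, disregarding the superscript.

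Queries are ground atoms, possibly naming fixed domain elements, and there is no evidence. Fix a list of formulas and a query $\chi$. We say that *$\epsilon$-approximate inference is polynomial at strength $\sigma(n)$* if a deterministic algorithm, given $n$ and weights $\mathbf w$ with $s\le\sigma(n)$, computes $P_{KB,n}(\chi)$ to within $\epsilon$ in time polynomial in $n$ and $l(\mathbf w)$. The polynomial may depend on the formulas, the query, $\sigma$ and $\epsilon$.

## 3 Robust Spectra and Complexity

A set $A\subseteq\mathbb N$ is in (N)ETIME if membership of $p$ can be decided in (non)deterministic time polynomial in the value of $p$. Besides NETIME ≠ ETIME, we consider a stronger assumption:

**(H)** For some $A\in$ NETIME and some $\eta>0$, membership of $p$ in $A$ cannot be decided in deterministic time $2^{O(p^\eta)}$.

The spectrum $\mathit{spec}(\Phi)$ of a sentence is the set of sizes of its finite models. Spectra are exactly the sets in NETIME (Jones and Selman 1972). We need the following normal form. Its proof combines a three-variable encoding of computations, as in (Beame et al. 2015), with a counter that turns the domain size into an input, as in (Gottesman and Irani 2009).

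**Proposition 1.** *For every $A\in$ NETIME there are an integer $d\ge1$ and a sentence*

$$\Phi\;=\;\forall xyz\,\psi(x,y,z)\ \wedge\ \forall x\exists!y\,N(x,y)$$

*such that, for all large $p$, we have $p\in A$ iff $p^d+1\in \mathit{spec}(\Phi)$. Here $\psi$ is quantifier-free, uses only equality and unary and binary relation symbols, and has no atom with a repeated variable. One of the symbols is a linear order in every model of $\Phi$.*

Weak weights cannot enforce $\psi$ on every triple. We therefore replace $\Phi$ by a numerical condition that remains meaningful when a small fraction of triples is wrong.

As in (Jaeger 2015), a new binary symbol $E$ stands in for equality. Let $\theta(x,y,z)$ be the conjunction of $\psi$, with $=$ replaced by $E$, and the formulas

$$E(x,y)\to E(y,x),\qquad E(x,y)\to(Q(x)\leftrightarrow Q(y)),$$

$$E(x,y)\to\big((R(x,z)\leftrightarrow R(y,z))\wedge(R(z,x)\leftrightarrow R(z,y))\big)$$

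for all unary symbols $Q$ and all binary symbols $R$, including $E$.

In a finite structure $\mathfrak B$, let $t(\phi)$ be the fraction of triples satisfying $\phi(x,y,z)$. Let $\deg_R(b)$ be the fraction of elements $b'$ with $R(b,b')$. With $b$ a uniformly random element, define

$$h_m(\mathfrak B)=t(\neg\theta)+\sum_{R\in\{E,N\}}\mathbb E_b\Big(\deg_R(b)-\frac1m\Big)^2 .$$

Squared degree deviations are a standard device in the study of graph limits (Lovász and Szegedy 2011). They are useful here because they expand into counts of three-variable formulas:

$$h_m=t(\neg\theta)+\sum_{R\in\{E,N\}}\Big(t\big(R(x,y)\wedge R(x,z)\big)-\frac2m\,t\big(R(x,y)\big)+\frac1{m^2}\Big).\tag{1}$$

Let $\mathfrak M$ be an $m$-element model of $\Phi$, with $E$ interpreted as equality. We call $\mathfrak B$ a *balanced blow-up* of $\mathfrak M$ if its relations are the preimages of those of $\mathfrak M$ under a map whose $m$ fibres all have relative size within $m^{-9}$ of $1/m$. Put $\Delta=m^{-16}$.

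**Proposition 2.** *For all large $m$:*

1. *every balanced blow-up $\mathfrak B$ of an $m$-element model of $\Phi$ has $h_m(\mathfrak B)\le\Delta/4$;*
2. *if $m\notin \mathit{spec}(\Phi)$, then every finite structure $\mathfrak B$ has $h_m(\mathfrak B)\ge\Delta$.*

The gap $\Delta$ does not depend on the size of $\mathfrak B$. We can therefore work in a domain much larger than $m$, where the gap is amplified by the number of triples.

## 4 Complexity Results

Throughout, $a()$ is a relation symbol of arity zero. Our main result is the following.

**Theorem 3.** *Let $\mathcal L$ be any of the eight fragments, and let $\kappa$ be its exponent.*

**(a)** *For all formulas from $\mathcal L$, all queries and all $\epsilon>0$, $\epsilon$-approximate inference is polynomial at every strength $\sigma(n)=O(n^\kappa/\log n)$.*

**(b)** *If NETIME ≠ ETIME, there are six formulas in $\mathcal L$ such that, for all $\delta>0$ and $\epsilon<1/2$, $\epsilon$-approximate inference for $a()$ is not polynomial at strength $n^{\kappa+\delta}$.*

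**(c)** *If (H) holds, there are six formulas in $\mathcal L$ and a constant $C$ for which the conclusion of (b) holds at strength $n^\kappa(\log n)^C$.*

*In (b) and (c), each formula has three free variables and all symbols have arity at most two. The hard instances have $l(\mathbf w)=O(\log n)$, and their weights tend to 1.*

Both lower bounds follow from one reduction.

**Proposition 4.** *Let $\Phi$ be as in Proposition 1, and let $\mathcal L$ be an equality-free fragment with exponent $\kappa$. There are six formulas in $\mathcal L$, of the form described in Theorem 3, with the following property. For all large $m$ and all $n\ge m^{40}$, one can compute in time polynomial in $n$ weights $w_i=1+o(1)$ with $l(\mathbf w)=O(\log n)$ and*

$$s\le m^{39}n^\kappa\ln n,$$

*such that $P_{KB,n}(a())\ge1-1/n$ if $m\in \mathit{spec}(\Phi)$, and $P_{KB,n}(a())\le1/n$ otherwise.*

*Proof of Theorem 3(b,c).* It suffices to treat equality-free fragments. For (b), take $A\in$ NETIME $\setminus$ ETIME, and obtain $\Phi$ and $d$ from Proposition 1. Fix an integer $r\ge40$ with $r>39/\delta$. On input $p$, put $m=p^d+1$ and $n=m^r$. For large $p$, Proposition 4 gives weights of strength at most $n^{\kappa+\delta}$, and an $\epsilon$-approximation of $P_{KB,n}(a())$ decides whether $p\in A$. Since $n$ is polynomial in $p$, a polynomial algorithm would put $A$ in ETIME.

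For (c), take $A$ and $\eta$ from (H), and use $n=2^{\lceil p^\eta\rceil}$ instead. For large $p$ we have $n\ge m^{40}$ and $m=(\log n)^{O(1)}$. A polynomial algorithm would decide $A$ in time $2^{O(p^\eta)}$. ∎

We prove Proposition 4 in Sections 4.1–4.3, and Theorem 3(a) in Section 4.4.

### 4.1 Base Result: the 0-RFOL$^{\neq}$ Case

We present the proof so that the other cases can reuse it. A *translation* assigns to each relation symbol $R$ of $\theta$ a formula $R^*\in\mathcal L$ of the same arity that does not contain $a()$. It extends to formulas by substitution. In every interpretation $I$, the formulas $R^*$ define a structure $I^*$ on $D_n$.

We require that, for all large $m$, all $n\ge m^{40}$ and every $m$-element model $\mathfrak M$ of $\Phi$,

$$\mu\big(I^*\text{ is a balanced blow-up of }\mathfrak M\big)\ \ge\ \exp(-m^{21}n^\kappa\ln n).\tag{2}$$

For 0-RFOL$^{\neq}$, take the identity translation. A balanced blow-up on $D_n$ exists, since the fibre sizes can be chosen to differ by at most one. It has probability $2^{-O(n^2)}$, so (2) holds with $\kappa=2$.

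*Proof of Proposition 4 from (2).* Put $\lambda=m^{38}n^\kappa\ln n$ and $\beta=\lambda/n^3$. Consider the following six formulas, each taken with free variables $x,y,z$:

$$\begin{array}{lcll}
a()\wedge\neg\theta^*(x,y,z)&:&\exp(-\beta)\\
a()\wedge R^*(x,y)\wedge R^*(x,z)&:&\exp(-\beta)&(R=E,N)\\
a()\wedge R^*(x,y)&:&\exp(2\beta/m)&(R=E,N)\\
a()&:&\exp\big(\beta(\Delta/2-2/m^2)\big).
\end{array}\tag{3}$$

If $a()$ is false in $I$, then $W(I)=1$. If it is true, then (1) gives $W(I)=\exp(\lambda(\Delta/2-h_m(I^*)))$. Since $I^*$ does not depend on $a()$,

$$\frac{P_{KB,n}(a())}{P_{KB,n}(\neg a())}=\mathbb E_\mu\exp\big(\lambda(\Delta/2-h_m(I^*))\big).\tag{4}$$

Note that $\lambda\Delta=m^{22}n^\kappa\ln n$. If $m\notin \mathit{spec}(\Phi)$, Proposition 2 bounds (4) above by $e^{-\lambda\Delta/2}\le n^{-2}$. If $m\in \mathit{spec}(\Phi)$, Proposition 2 and (2) bound it below by

$$\exp\big((m/4-1)\,m^{21}n^\kappa\ln n\big)\ge n^2 .$$

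The strength of (3) is at most $\lambda(3+4/m+2/m^2)\le4\lambda$. All weights tend to 1, because $\beta\le m^{38}(\ln n)/n\le n^{-1/20}\ln n$.

Finally, replace each weight by a rational with $O(\log n)$ bits, changing its logarithm by at most $n^{-4}$. This changes the strength and each $\ln W(I)$ by at most $6/n$. The claimed bounds therefore hold for large $m$. ∎

The case $m\notin \mathit{spec}(\Phi)$ used nothing about the translation. To lower the strength, it is enough to find translations under which blow-ups are more probable.

### 4.2 The 0-FOL$^{\neq}$ Case

Let $f$ be a new unary function symbol, and put

$$Q^*(x)=Q(f(x)),\qquad R^*(x,y)=R(f(x),f(y)).$$

Fix a map $D_n\to D_m$ whose fibre sizes differ by at most one. Suppose that $f$ is this map, and that the relations of $I$ restricted to $D_m$ form a fixed copy of $\mathfrak M$. Then $I^*$ is a balanced blow-up. This event has probability $n^{-n}2^{-O(m^2)}$, so (2) holds with $\kappa=1$.

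### 4.3 The RFOL$^{\neq}$ and FOL$^{\neq}$ Cases

With quantifiers we need not prescribe the image of each element. An element can find its image from its random adjacencies to a small set. Coding by adjacencies to a small set is familiar from nonconvergence results such as (Kaufmann and Shelah 1985).

Take new unary symbols $U,V$ and a new binary symbol $F$. Define

$$\rho(x,u)\;=\;U(u)\wedge\forall v\,\big(U(v)\wedge V(v)\to(F(x,v)\leftrightarrow F(u,v))\big),$$

$$Q^*(x)=\exists u\,(\rho(x,u)\wedge Q(u)),\qquad R^*(x,y)=\exists uu'\,(\rho(x,u)\wedge\rho(y,u')\wedge R(u,u')).$$

Choose $M=2^\ell$ with $m^{10}\le M<2m^{10}$, and a map $\pi$ from $D_M$ onto $\mathfrak M$ whose fibre sizes differ by at most one. Consider the conditions:

1. $U=D_M$;
2. $V\cap D_M=D_\ell$, and the rows of $F$ on $D_M\times D_\ell$ list all binary strings of length $\ell$;
3. on $D_M$, the symbols of $\theta$ are interpreted by their preimages under $\pi$.

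Condition 1 has probability $2^{-n}$. Conditions 2 and 3 are independent of it, and together have probability at least $2^{-O(M^2)}$.

Under these conditions each $x$ has exactly one $u(x)$ with $\rho(x,u(x))$, and $I^*$ is the preimage of $\mathfrak M$ under $x\mapsto\pi(u(x))$. For $x\in D_M$ we have $u(x)=x$. For the other $x$, the values $u(x)$ are independent and uniform in $D_M$.

The relative size of each fibre thus has expectation within $m^{-10}$ of $1/m$, and variance at most $1/(4n)$. By Chebyshev's inequality, some fibre deviates from its expectation by more than $m^{-10}$ with probability at most $m^{21}/(4n)\le1/2$. Hence $I^*$ is a balanced blow-up with probability at least $2^{-n-O(m^{20})}$. This proves (2) for RFOL$^{\neq}$, with $\kappa=1$.

Only condition 1 is exponentially unlikely in $n$. With a function symbol we can instead let $U$ be the set of fixed points of a random function, which is typically small. For a new binary symbol $G$, replace $U(u)$ everywhere by

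$$\forall v'\,\big(G(f(u),v')\leftrightarrow G(u,v')\big).$$

The rows of $G$ are pairwise distinct with probability at least $1-n^22^{-n}\ge1/2$, and in that case the formula says $f(u)=u$. Independently, the set of fixed points of $f$ is $D_M$ with probability

$$n^{-M}(1-1/n)^{n-M}\ge n^{-M}/4 .$$

A balanced blow-up now has probability at least $\exp(-O(M\ln n+M^2))$. This proves (2) for FOL$^{\neq}$, with $\kappa=0$, and completes the proof of Proposition 4.

### 4.4 Matching Upper Bounds

The main work is in the two quantifier-free cases.

**Proposition 5.** *Fix a query and a list of formulas from 0-RFOL ($\kappa=2$) or from 0-FOL ($\kappa=1$). At strength $O(n^\kappa/\log n)$, the query probability can be computed to within $O(1/n)$ in time polynomial in $n$ and $l(\mathbf w)$.*

The proof, given in the appendix, uses Barvinok's (2016) interpolation method together with a polymer expansion, as in (Helmuth et al. 2020). The exponent $\kappa$ appears as the number of domain elements that two ground formulas must share in order to interact. With function symbols, the interaction graph depends on the interpretation, and this needs an additional argument.

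For RFOL we get more than Theorem 3(a) asserts.

**Proposition 6.** *For every list of RFOL formulas there is a constant $c>0$ such that, for every query and every $\epsilon>0$, $\epsilon$-approximate inference is polynomial at strength $cn$.*

*Proof.* We use the quantifier elimination behind the 0-1 law (Fagin 1976). Fix a tuple of at most $k$ elements, and an atomic type extending its type by one new element. Under $\mu$, the remaining elements realize this extension independently, each with probability at least a constant $q>0$. So the probability that some such tuple lacks some extension is $O(n^k(1-q)^{n-k})$.

When no extension is missing, an existential quantifier in front of a quantifier-free formula can be replaced by a fixed condition on the atomic type of the free variables. By induction there are 0-RFOL formulas $\phi_i^\circ$, with the same free variables as the $\phi_i$, that agree with them on all tuples unless an event $X$ occurs. For some $c_1>0$ and all large $n$, we have $\mu(X)\le e^{-c_1n}$.

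Suppose $s\le c_1n/4$. Under either knowledge base, $X$ has probability at most $e^{2s}\mu(X)\le e^{-c_1n/2}$. Conditioned on the complement of $X$, the two distributions coincide. Their query probabilities therefore differ by at most $2e^{-c_1n/2}$. The quantifier-free knowledge base has strength $O(n)$, so Proposition 5 applies. ∎

*Proof of Theorem 3(a).* Bounded $n$ is handled by enumeration. Propositions 5 and 6 leave only FOL, where the claim is simple. If $s=O(1/\log n)$, then $P_{KB,n}(\chi)$ is within a factor $e^{2s}=1+o(1)$ of $\mu(\chi)$. We compute $\mu(\chi)$ by enumerating the polynomially many assignments of values to the subterms of $\chi$. ∎

### 4.5 Fixed Weights in the RFOL Case

The weights in Theorem 3(b) depend on $n$. For RFOL this can be avoided, and Proposition 6 is then optimal up to the constant $c$.

**Theorem 7.** *If NETIME ≠ ETIME, there are a formula $\phi(x)\in$ RFOL$^{\neq}$ and constants $1<w_0<w_1$ such that, for the knowledge base $\phi(x):w$ with fixed weight $w$ and the query $a()$:*

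1. *if $1/w_0\le w\le w_0$, then $\epsilon$-approximate inference is polynomial in $n$ for every $\epsilon>0$;*
2. *if $w\ge w_1$, then it is not polynomial in $n$ for any $\epsilon<1/2$.*

*Proof.* The strength is $n|\ln w|$, so part 1 holds for any $\phi(x)$ by Proposition 6. For part 2, take $\Phi$ from Proposition 1 for some $A\in$ NETIME $\setminus$ ETIME. Using new symbols $U,V,F_1,F_2$, define equivalence relations

$$x\sim_i y\iff\forall v\,\big(V(v)\to(F_i(x,v)\leftrightarrow F_i(y,v))\big)\qquad(i=1,2).$$

Let the sentence *Grid* say that each $\sim_1$-class meets each $\sim_2$-class in exactly one element, and that $U$ contains exactly one element of every class of either relation. Then *Grid* implies $n=|U|^2$.

Let $n=m^2$ and $\ell=\lceil\log_2m\rceil$, and fix $m$ distinct binary strings of length $\ell$. Each bijection $D_n\to D_m\times D_m$ gives a way to satisfy *Grid*: take $V=D_\ell$, let the rows of $F_1$ and $F_2$ on $D_n\times D_\ell$ spell the two coordinates, and let $U$ be the diagonal. Different bijections give disjoint events. Hence

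$$\mu(\mathit{Grid})\ge n!\,2^{-2\ell n}\,2^{-2n}\ge(n/e)^n(4n)^{-n}4^{-n}=(16e)^{-n}.$$

As in (Jaeger 2015), we compare the models of $\Phi$ with a single empty structure. Write $\Phi^U$ for the relativization of $\Phi$ to $U$, and let

$$\tau=\mathit{Grid}\wedge\big(a()\to\Phi^U\big)\wedge\big(\neg a()\to\text{all relations of }\Phi\text{ are empty on }U\big).$$

There are only $O(n)$ atoms on $U$, so $\mu(\tau)\ge2^{-Cn}$ for some integer constant $C$. The ratio $\mu(\tau\wedge a())/\mu(\tau\wedge\neg a())$ is the number of models of $\Phi$ on $D_m$. This number is zero if $m\notin \mathit{spec}(\Phi)$. Otherwise it is at least $m!$, because the models are linearly ordered.

Obtain $\tau'$ from $\tau$ by replacing each equality $x=y$ by

$$\forall v\bigwedge_{i=1}^{C+1}\big(G_i(x,v)\leftrightarrow G_i(y,v)\big)$$

with new symbols $G_i$ and a fresh variable $v$. The two sentences disagree with probability at most $n^22^{-(C+1)n}=o(\mu(\tau))$. Thus $\mu(a()\mid\tau')=\mu(a()\mid\tau)+o(1)$, and $\mu(\tau')\ge2^{-Cn-1}$ for large $m$.

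Let $\phi(x)$ be $\tau'$ with a dummy variable $x$, and put $w_1=2^{C+1}$. For $w\ge w_1$,

$$P_{KB,n}(\neg\tau')\le w^{-n}/\mu(\tau')\le2^{1-n}.$$

Conditioned on $\tau'$, the distributions $P_{KB,n}$ and $\mu$ agree. So $P_{KB,n}(a())$ is $1-o(1)$ for $m\in \mathit{spec}(\Phi)$, and $o(1)$ otherwise. With $m=p^d+1$, a polynomial algorithm would put $A$ in ETIME. ∎

## 5 Exact Inference, Skolemization, and Variables

The thresholds belong to approximate inference only. For the formulas in (3), the odds of $a()$ are a polynomial of degree at most $n^3$ in each of the six weights. Exact values on a grid of $(n^3+1)^6$ weight vectors determine this polynomial. The grid can be chosen with strength at most $2^{-n}$ and $l(\mathbf w)=O(n)$. Evaluating the interpolated polynomial at the weights of Proposition 4 decides the spectrum. Unless NETIME = ETIME, exact inference is therefore not polynomial even at strength $2^{-n}$.

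Theorem 3 also puts a price on the relational Skolemization of (Jaeger 2015), and on any alternative with positive weights. Consider a translation from RFOL or 0-FOL into 0-RFOL that keeps the domain size and preserves query probabilities to within $0.1$. Suppose that the new formulas depend only on the old formulas and the query, and that the new weights are computable in polynomial time. Unless NETIME = ETIME, its increase in strength cannot be bounded by a factor $n^{1-\delta}$ with $\delta>0$. Otherwise the hard instances of strength $n^{1+\delta/2}$ would become tractable instances of strength $n^{2-\delta/2}$.

Finally, the formulas of Section 4.1 contain only three variables. This cannot be improved, since function-free formulas with two variables admit exact polynomial inference at every strength (Van den Broeck et al. 2014; Beame et al. 2015).

## 6 Conclusion

Assuming NETIME ≠ ETIME, the critical strength exponent for approximate lifted inference is 2 for quantifier-free relational formulas, 1 when either quantifiers or function symbols are available, and 0 when both are. Jaeger's lower bounds therefore need neither hard constraints nor large weights, and the upper bounds show that these exponents cannot be lowered. For RFOL the threshold is determined up to a constant factor. For the other fragments we have not determined what happens at strength exactly $\Theta(n^\kappa)$.

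## Appendix A Proofs

### Proof of Proposition 1

For large enough $d$ there is a nondeterministic machine with one one-way infinite tape that behaves as follows. Its input is a binary numeral, least significant bit first, possibly padded with zeros. It accepts only numerals of numbers $p^d$ with $p\in A$. For all large $p\in A$, it accepts the shortest numeral of $p^d$ within $p^d$ steps. Such a machine exists because extracting the root takes polylogarithmic time, after which membership in $A$ is verified in time $O(p^c)$ with $c$ independent of $d$. We let the machine idle after accepting.

The formula $\psi$ is a conjunction of three groups of conditions.

*Order.* We require $<$ to be asymmetric, transitive and total on distinct elements. We add

$$\mathit{Min}(x)\to\neg\,y<x,\qquad \mathit{Max}(x)\to\neg\,x<y,$$

$$N(x,y)\to(\mathit{Max}(x)\wedge \mathit{Min}(y))\vee\big(x<y\wedge\neg(x<z\wedge z<y)\big).$$

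Every element has an $N$-successor. Applying this to the greatest element shows that *Max* and *Min* hold exactly at the greatest and least elements, respectively. Moreover, $S(x,y):=N(x,y)\wedge\neg \mathit{Max}(x)$ is the successor relation of $<$.

*Counter.* With $\oplus$ denoting exclusive or, we add

$$\mathit{Min}(x)\to\neg \mathit{Bit}(x,y),\qquad \mathit{Min}(y)\to \mathit{Carry}(x,y),$$

$$S(y,z)\to\big(\mathit{Carry}(x,z)\leftrightarrow(\mathit{Carry}(x,y)\wedge \mathit{Bit}(x,y))\big),$$

$$S(x,y)\to\big(\mathit{Bit}(y,z)\leftrightarrow(\mathit{Bit}(x,z)\oplus \mathit{Carry}(x,z))\big).$$

In a model of size $m$, the rows of *Bit* are then the numerals of $0,\dots,m-1$.

*Computation.* Finitely many binary symbols assign exactly one label to each pair consisting of a time and a tape position. A label records the tape symbol. If the head is present, it also records the state and the chosen transition. It further records any state in which the head leaves or enters this position, on either side, during the next step.

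Consistency of labels only involves horizontally or vertically adjacent pairs. These have the form $(x,y),(x,z)$ with $S(y,z)$, or $(x,z),(y,z)$ with $S(x,y)$, so three variables suffice. We forbid the head to cross the outer boundary in either direction, and allow only accepting states in the last row.

In the first row, the head is at the first position only, and is in the initial state. Position $z$ holds either a blank or the bit $\mathit{Bit}(y,z)$, where $\mathit{Max}(y)$. A blank is allowed only where that bit is zero, and can be followed only by blanks.

None of these conditions needs an atom with a repeated variable. The resulting sentence has a model of size $m$ iff the machine accepts, within $m-1$ steps, a numeral of $m-1$ of length at most $m$. The claim follows. ∎

### Proof of Proposition 2

For part 1, the formula $\theta$ holds on all triples of $\mathfrak M$. Being quantifier- and equality-free, it also holds on all triples of a blow-up. Each value $\deg_E(b)$ or $\deg_N(b)$ is the relative size of one fibre. Hence $h_m\le2m^{-18}\le\Delta/4$.

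For part 2 we use a sampling argument of the kind common in property testing (Goldreich et al. 1998). Suppose $h_m(\mathfrak B)<m^{-16}$. Draw $q=m^5$ independent uniform elements $b_1,\dots,b_q$, and put $\eta=1/(10m^2)$. Consider the following properties, where $R$ ranges over $\{E,N\}$:

- **(i)** $\theta(b_i,b_j,b_k)$ holds for all distinct indices $i,j,k$;
- **(ii)** $|\deg_R(b_i)-1/m|\le\eta$ for all $i$;
- **(iii)** for all $i$, the number of $j\neq i$ with $R(b_i,b_j)$ is within $\eta q$ of $(q-1)\deg_R(b_i)$.

Property (i) fails with probability at most $q^3h_m<1/m$. By Markov's inequality, (ii) fails with probability at most $qh_m/\eta^2<100m^{-7}$. By Hoeffding's inequality, (iii) fails with probability at most $4qe^{-2\eta^2q}=4m^5e^{-m/50}$. For large $m$ we can therefore fix a sample with all three properties. By (ii) and (iii),

$$\Big|\,\#\{j\ne i:R(b_i,b_j)\}-m^4\Big|\le0.2\,m^3+1\qquad(R=E,N).\tag{5}$$

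Write $i\approx j$ if $i=j$ or $E(b_i,b_j)$. By (i), this is an equivalence relation on the indices. By (5), each class has size within $0.3m^3$ of $m^4$. Since

$$(m-1)(m^4+0.3m^3)<m^5<(m+1)(m^4-0.3m^3),$$

there are exactly $m$ classes.

By (i), the truth value of a unary atom $Q(b_i)$ depends only on the class of $i$. The truth value of a binary atom $R(b_i,b_j)$ with $i\ne j$ is unchanged when one index moves within its class and the indices remain distinct. Each class has at least three members, so such moves connect all pairs of distinct indices from two given classes, even if the two classes coincide. We thus obtain a well-defined structure $\mathfrak M$ on the classes, in which $E$ is equality.

Any three classes, distinct or not, have three distinct representatives. No atom of $\psi$ repeats a variable, so (i) gives $\mathfrak M\models\forall xyz\,\psi$. Finally, $\{j\ne i:N(b_i,b_j)\}$ is a union of classes, possibly with $i$ removed. By (5), this union consists of exactly one class. Hence $\mathfrak M\models\Phi$, and $m\in \mathit{spec}(\Phi)$. ∎

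### Proof of Proposition 5

We assume that $n$ is large. An *entry* is a position $R(\mathbf d)$ or $f(\mathbf d)$ in the table of a relation or function, with constants treated as nullary functions. Under $\mu$, the entries are independent and uniform.

**Step 1: conditioning.** We partition the interpretations into *cells*. Each cell fixes the values of certain entries and leaves the others *free*.

- For 0-RFOL, a cell fixes the query atom and all entries with at most one distinct argument. Let $K$ be the set of elements named in the query. Call the values of the entries $R(d,\dots,d)$ the *type* of $d$. Up to permutations fixing $K$, a cell is determined by boundedly many bits and the number of elements of each type. There are thus polynomially many cells up to symmetry, with multiplicities given by multinomial coefficients.
- For 0-FOL, a cell fixes the entries read when evaluating all ground terms and ground atoms occurring in the formulas or the query. There are polynomially many cells. Let $K$ be the set of values of these terms, including their subterms. It has bounded size, and contains all arguments and function values of fixed entries.

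The query is constant on each cell. It therefore suffices to approximate $\mathbb E_\mu[W\mid\mathcal C]$ within a factor $1+O(1/n)$ for a given cell $\mathcal C$.

A *grounding* $g=(i,\mathbf d)$ is evaluated by reading entries in a fixed order, from the innermost terms outwards. Call it *active* if it reads a free entry. Whether it is active, and which free entry it reads first, depend only on $\mathcal C$. The inactive groundings contribute a factor to $W$ that we can compute exactly.

An active grounding has $k_i\ge\kappa$, so $|\ln w_i|\le s/n^\kappa\le1$. Write its factor in $W$ as $1+\xi_g$, where $\xi_g$ is $w_i-1$ if $\phi_i(\mathbf d)$ holds and $0$ otherwise. Then $|\xi_g|\le2|\ln w_i|$. It remains to approximate $Z(1)$, where

$$Z(z)=\mathbb E_\mu\Big[\prod_{g\text{ active}}(1+z\xi_g)\;\Big|\;\mathcal C\Big].$$

This polynomial has $Z(0)=1$ and degree at most $T=\sum_in^{k_i}$.

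**Step 2: connected groundings are rare.** In a given interpretation, call two groundings adjacent if they read a common free entry. Fix a free entry $v$ and formula indices $i_1,\dots,i_j$. Choose a random interpretation in $\mathcal C$, and independent uniform tuples for the $j$ formulas. We claim that

$$\Pr\big(\text{the $j$ groundings are connected and one of them reads }v\big)\le(j+1)^{j-1}(b^2/n)^{\kappa j}.\tag{6}$$

Here $b$ is a constant that bounds both $|K|$ plus the largest arity, and the number of variables of any formula plus the number of entries it reads.

Let $X_0$ consist of $K$ and the arguments of $v$. For $t=1,\dots,j$, draw a list of $b$ independent uniform elements, and let $X_t$ be its underlying set. The first elements of the list are the values of the variables of grounding $t$. Evaluate the groundings in order, generating the interpretation as needed. When grounding $t$ reads a free function entry that has no value yet, use the next element of its list. Decide new relation entries by coin flips. This produces the correct distribution.

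Form a graph on $\{0,\dots,j\}$ by joining $t$ and $t'$ when $|X_t\cap X_{t'}|\ge\kappa$. We show that the event in (6) forces this graph to be connected. For 0-RFOL this is immediate: every free entry has at least two distinct arguments, and grounding $t$ only reads entries with arguments in $X_t$.

For 0-FOL, suppose that $B$ is a component not containing $0$. Put $Y=\bigcup_{t\in B}X_t$, which is disjoint from every $X_t$ with $t\notin B$. The following statements hold throughout the evaluation:

- a function entry that has been given a value has its value in $Y$ iff it has an argument in $Y$;
- in a grounding from $B$, every non-ground term evaluates into $Y$;
- in every other grounding, every term evaluates outside $Y$.

The first statement holds initially because $K\cap Y=\emptyset$. The other two hold for variables, and ground terms evaluate into $K$. A compound non-ground term in a grounding from $B$ has a non-ground argument, so it reads an entry with an argument in $Y$. If this entry already has a value, the value is in $Y$ by the first statement. Otherwise the value comes from the grounding's own list, and is again in $Y$. In any other grounding all arguments are outside $Y$, and the same two alternatives give a value outside $Y$. This completes the induction.

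Consequently, each free entry read by a grounding from $B$ has an argument in $Y$. Neither $v$ nor any entry read by another grounding has one. This contradicts the event in (6).

By Cayley's formula, there are $(j+1)^{j-1}$ trees on $\{0,\dots,j\}$. Root such a tree at $0$, and reveal the lists from the root downwards. A list shares $\kappa$ elements with that of its parent with probability at most $(b^2/n)^\kappa$. A union bound over the trees proves (6).

**Step 3: a zero-free disc.** We use the following theorem of Kotecký and Preiss (1986). Consider a finite set of *polymers* with complex activities $\zeta(\gamma)$ and a reflexive, symmetric incompatibility relation. Suppose that numbers $\alpha(\gamma)\ge0$ satisfy

$$\sum_{\gamma'\text{ incompatible with }\gamma}|\zeta(\gamma')|\,e^{\alpha(\gamma')}\le\alpha(\gamma)\quad\text{for every }\gamma .$$

Then the sum of $\prod_{\gamma\in\mathcal F}\zeta(\gamma)$ over all families $\mathcal F$ of pairwise compatible polymers is nonzero.

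A *transcript* of a set $\Gamma$ of active groundings is the assignment $\omega$ of values to exactly those free entries that $\Gamma$ reads in some interpretation in $\mathcal C$. The transcripts of $\Gamma$ partition $\mathcal C$. Let a polymer be a pair $(\Gamma,\omega)$ in which $\Gamma$ is nonempty and connected under its transcript $\omega$. Put

$$\zeta(\Gamma,\omega)=z^{|\Gamma|}\,\mu(\omega)\prod_{g\in\Gamma}\xi_g(\omega).$$

Two polymers are compatible if their transcripts involve disjoint sets of entries. Their sets of groundings are then disjoint too, since each active grounding has a fixed first free entry.

Expand $Z(z)$ as a sum over sets of active groundings and their transcripts, and split each set into connected components. This is a bijection onto the families of pairwise compatible polymers. By independence of the entries, $Z(z)$ is the sum in the theorem.

Let $\alpha(\Gamma,\omega)\le b|\Gamma|$ be the number of entries in $\omega$. It suffices to show that, for each free entry $v$, the polymers involving $v$ contribute at most 1 to $\sum|\zeta|e^\alpha$. Pass from sets of $j$ groundings to ordered $j$-tuples, and use (6) and $\sum_in^{k_i}|\ln w_i|=s$. The contribution is at most

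$$\sum_{j\ge1}\frac{(2|z|se^b)^j}{j!}\,(j+1)^{j-1}\Big(\frac{b^2}{n}\Big)^{\kappa j}\le\sum_{j\ge1}\Big(\frac{2e^{b+1}b^{2\kappa}|z|s}{n^\kappa}\Big)^j,$$

because $(j+1)^{j-1}/j!\le e^j$. This is at most 1 when $4e^{b+1}b^{2\kappa}|z|s\le n^\kappa$. Since $s=O(n^\kappa/\log n)$, there is a constant $c_2>0$ such that $Z$ has no zero with $|z|\le\varrho:=c_2\log n$.

**Step 4: computation.** Write $Z(z)=\prod_r(1-z/z_r)$. Then

$$\ln Z(1)=-\sum_{j\ge1}\frac1j\sum_rz_r^{-j}.$$

For $\varrho\ge2$, truncation after $J$ terms has error at most $T\varrho^{-J}$. This is at most $1/n$ for some $J=O(\log n/\log\log n)$. By Newton's identities, the first $J$ terms can be computed from the coefficients of $z,\dots,z^J$ in $Z$.

The coefficient of $z^j$, multiplied by $j!$, is a sum over sequences of $j$ distinct active groundings and their transcripts. A summand is specified by the formula indices, the truth values read, and a list of at most $bj$ elements giving the values of variables and function entries. Whether such a specification is valid, and the value of its summand, depend on the list only through its *pattern*. The pattern records the equalities among the listed elements and those of $K$, and for 0-RFOL also their types.

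There are $(j+1)^{O(j)}$ combinations of indices, truth values and patterns. The number of lists with a given pattern is a product of falling factorials. Since $(J+1)^{O(J)}=n^{O(1)}$, we obtain the required coefficients exactly in time polynomial in $n$ and $l(\mathbf w)$. Exponentiating the truncated series gives $Z(1)$ within a factor $1+O(1/n)$, as required. ∎
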